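# The Number of Binary Problems Needed to Match a Multi-hinge Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier for $m$ categories can be fitted all at once, by minimizing the multi-hinge loss over $m$ functions from a common class. It can also be assembled from binary problems over that class. We determine how many rounds of binary problems the second strategy needs to match the first. An iterated one-versus-one method contracts the gap by the factor $(m-2)/(m-1)$ per round. No reduction achieves a smaller factor, even if it minimizes very many arbitrary criteria in every round. Under margin and bracketing entropy conditions, the all-at-once rate $n^{-\alpha}$ therefore takes $(\alpha+o(1))\log n/\log\frac{m-1}{m-2}$ rounds. With three or more categories, no reduction to a bounded number of binary problems is uniformly consistent.

**Keywords:** multi-hinge classification, one-versus-one, reduction, fast rate, lower bound

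## 1. Introduction

Let $(X,Y)$ have distribution $P$ on $\mathbb R^d\times\{1,\dots,m\}$, with $m\ge3$, and suppose that we observe $n$ independent copies of this pair. Write $Q$ for the distribution of $X$, $p_j(x)$ for $P(Y=j\mid X=x)$, and $g^*=\arg\max_j p_j$ for the Bayes classifier. Given a class $\mathcal F_o\subset L_2(Q)$ of real functions, put

$$\mathcal F:=\Big\{f=(f_1,\dots,f_m):\ f_j\in\mathcal F_o,\ \sum_{j=1}^m f_j=1\Big\}.$$

The multi-hinge loss and its risk are

$$l_f(x,y):=\sum_{j\ne y}f_j(x)_+\ ,\qquad R(f):=\int l_f\,dP .$$

This is the loss of Lee, Lin, and Wahba (2004) in rescaled coordinates: their zero-sum functions are $(mf_j-1)/(m-1)$, and their loss is $m/(m-1)$ times ours. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, and set $f^*:=e_{g^*}$ and $R^*:=R(f^*)$. We call $v$ *simplex-valued* if its components are non-negative and sum to one. The following known facts relate $R$ to the prediction error. A proof is in the Appendix.

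**Lemma 1.** *If $\sum_jf_j=1$, then $v_j:=(f_j)_+/\sum_i(f_i)_+$ defines a simplex-valued $v$ with $l_v\le l_f$. For every simplex-valued $v$,*

$$R(v)-R^*=\int\sum_{j=1}^m v_j\,(p_{g^*}-p_j)\,dQ\ \ge0,$$

*and the excess prediction error of $\arg\max_jv_j$ is at most $m(R(v)-R^*)$.*

Tarigan and van de Geer (2008) study the minimizer of the empirical multi-hinge risk over $\mathcal F$. They bound its expected excess risk by a factor close to one times $\inf_{f\in\mathcal F}R(f)-R^*$, plus a term of order $n^{-\alpha}$, where

$$\alpha:=\frac{\kappa}{2\kappa-1+\rho}.$$

Here $\kappa$ is a margin parameter and $\rho$ measures the entropy of $\mathcal F_o$. Under entropy with bracketing this is the optimal rate already for two categories (Tsybakov, 2004). They contrast this all-at-once estimator with methods that solve a series of binary problems. In our coordinates, a binary hinge problem is

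$$\min_{h\in\mathcal F_o}\ \sum_{k=1}^n\big\{a_k\,h(X_k)_++b_k\,(1-h(X_k))_+\big\},\qquad a_k,b_k\ge0. \tag{1}$$

Their model is built from the single class $\mathcal F_o$, and only the sum constraint couples its components. This suggests a question. Can their bound be obtained from problems of the form (1), and if so, from how many? For the lower bound we allow much more general problems.

**Definition of a reduction.** *A $(T,K)$-reduction is a possibly randomized procedure that sees the sample and has access to $\mathcal F_o$ only as follows. In each of $T$ rounds it poses at most $K$ problems, which may depend on the sample and on the answers from earlier rounds. A problem consists of an arbitrary criterion $\Psi(h)$ of one function $h$, together with an ordering of functions for breaking ties. The answer is the minimizer of $\Psi$ over $\mathcal F_o$, revealed as a whole function. After the last round, the procedure outputs any $\hat f$ with $\sum_j\hat f_j=1$.*

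One-versus-rest, one-versus-one and output codes (Allwein, Schapire, and Singer, 2000) have $T=1$. The filter tree of Beygelzimer, Langford, and Ravikumar (2009) has $T=\lceil\log_2m\rceil$, and its excess error is bounded in terms of the excess errors in its binary problems. That bound does not answer our question. The assumption $f^*\in\mathcal F$ concerns only the sets $\{g^*=j\}$, whereas the Bayes rules of the binary problems involve sets such as $\{p_i>p_j\}$, which $\mathcal F_o$ need not approximate. Daniely, Sabato, and Shalev-Shwartz (2012) show that trees and codes with randomly assigned labels have a large approximation error when $m$ is much larger than the VC dimension. Their results concern particular reductions and many categories.

Reductions with a growing number of rounds can be extracted from the decision-list methods of Tosh and Hsu (2022) and Globus-Harris, Kearns, and Roth (2022). These address the more general problem of multi-group learning. Their guarantees allow a number of updates polynomial in the inverse accuracy, and their rates are no faster than $n^{-1/2}$. Sun, Chzhen, Ganassali, and Stoltz (2026) obtain fast rates for that problem, by aggregating over all pairs of a group and a predictor rather than by optimization. We are not aware of an earlier lower bound that grows with $n$ for reductions with a fixed number of categories.

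In this paper we show that the answer is governed by the number

$$\theta_m:=\frac{m-2}{m-1}.$$

After $T$ rounds, an iterated one-versus-one method satisfies the all-at-once moment bound up to an additional term $\theta_m^T$, with no logarithmic loss. No reduction can replace $\theta_m$ by a smaller number. For three categories, then, each round halves the gap, and this is the best possible.

Several ingredients come from elsewhere. Our update is a fractional form of the expansion move of Boykov, Veksler, and Zabih (2001), whose analysis also sums over the regions of a competing labeling. The decision-list methods above use a similar move. Releasing one layer of an instance per round is a familiar device in lower bounds for parallel algorithms; see Nemirovski (1994) and, for boosting, Karbasi and Larsen (2024). The empirical process bound is the one used by Tarigan and van de Geer (2008).

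Section 2 states the conditions, the methods and the results. Sections 3 and 4 prove the upper and the lower bound, each followed by its supporting lemmas. Standard arguments are collected in the Appendix.

## 2. The Number of Rounds

Let $\tau(x):=p_{g^*(x)}(x)-\max_{j\ne g^*(x)}p_j(x)$. We write $H_B(\varepsilon,\mathcal G,L_2(Q))$ for the logarithm of the least number of brackets of $L_2(Q)$-width at most $\varepsilon$ that cover a class $\mathcal G$. We write $H(\varepsilon,\mathcal G,L_2(Q_n))$ for the logarithm of its $\varepsilon$-covering number under the empirical distribution $Q_n$ of $X_1,\dots,X_n$. As usual, we assume that the minima below are attained and that the suprema are measurable.

**Condition A** (Margin condition). *There are constants $\sigma\ge1$ and $\kappa\ge1$ such that $Q(\tau\le z)\le(\sigma z)^{1/(\kappa-1)}$ for all $z>0$. For $\kappa=1$ this means that $\tau\ge1/\sigma$ almost surely.*

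**Condition B1** (Entropy with bracketing). *For some $A>0$ and $0<\rho<1$, we have $H_B(\varepsilon,\mathcal F_o,L_2(Q))\le A\varepsilon^{-2\rho}$ for all $\varepsilon>0$.*

**Condition B2** (Empirical entropy). *For some $A>0$ and $0<\rho<1$, we have almost surely $H(\varepsilon,\mathcal F_o,L_2(Q_n))\le A\varepsilon^{-2\rho}$ for all $\varepsilon>0$ and $n\ge1$.*

We now describe two reductions. Both maintain a simplex-valued function $v$. Let $\bar h:=\min\{1,h_+\}$. For categories $\mathbf j=(j_1,\dots,j_m)$ and functions $\mathbf h=(h_1,\dots,h_m)\in\mathcal F_o^m$, define the update

$$v[\mathbf j,\mathbf h]:=\sum_{i=1}^m v_i\,\big\{(1-\bar h_i)\,e_i+\bar h_i\,e_{j_i}\big\}.$$

It hands a fraction $\bar h_i(x)$ of the weight of category $i$ to category $j_i$. For $i\neq j$ put

$$l^{ij}_h(x,y):=1\{y=i\}\,h(x)_++1\{y=j\}\,(1-h(x))_++1\{y\notin\{i,j\}\},$$

and put $l_h^{ii}(x,y):=1\{y\ne i\}$.

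Start from $v=e_1$. Round $t\in\{1,\dots,T\}$ uses a fresh block of

$$N=\Big\lfloor \frac{n}{2(T-t+1)^2}\Big\rfloor$$

observations, with empirical distribution $P_N$. The block sizes sum to less than $n$, and a round with $N=0$ is skipped. The round replaces $v$ by $v[\mathbf j,\mathbf h]$, chosen in one of two ways.

- *Iterated one-versus-one.* For each $i$, let $(j_i,h_i)$ minimize $P_N(v_i\,l_h^{ij})$ over $j\ne i$ and $h\in\mathcal F_o$. This takes $m(m-1)$ problems of the form (1).
- *Iterated one-versus-rest.* Draw a category $J$ uniformly at random, let $h$ minimize $P_N(\sum_iv_i\,l_h^{iJ})$ over $\mathcal F_o$, and take $(j_i,h_i)=(J,h)$ for all $i$. This takes one problem of the form (1).

The output $\hat f$ is the final $v$. Neither method uses the constants in Conditions A, B1 or B2.

**Theorem 2.** *Suppose that Condition A and one of Conditions B1 and B2 hold. Let $\theta=\theta_m$ for iterated one-versus-one, and $\theta=(m-1)/m$ for iterated one-versus-rest. Then for all $n,T\ge1$ and $0<\delta\le1$,*

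$$\mathbb E[R(\hat f)-R^*]\le(1+\delta)\Big\{\inf_{f\in\mathcal F}\big(R(f)-R^*\big)+\theta^T\Big\}+\frac{C_0}{\delta}\,n^{-\alpha},$$

*where $C_0$ depends only on $m,\kappa,\sigma,A$ and $\rho$.*

Our main result is that $\theta_m$ cannot be improved.

**Theorem 3.** *Let $0<\theta<\theta_m$. There are positive constants $\tau_0,c_1,C_1$, depending only on $m$ and $\theta$, such that the following holds for all $n,T,K\ge1$ and every $(T,K)$-reduction $\hat f$.*

*(i) There are a distribution $P$ with $\tau\ge\tau_0$ and a class $\mathcal F_o$ of indicator functions, with $f^*\in\mathcal F$ and $\log|\mathcal F_o|\le C_1T^2\log(2KT)$, such that*

$$\mathbb E[R(\hat f)-R^*]\ge c_1\theta^T .$$

*(ii) Let $0<\rho<1$, $A\ge1$, $\kappa\ge1$ and $\sigma\ge3$, with $\sigma\ge1/\tau_0$ if $\kappa=1$. There are $P$ and $\mathcal F_o$ satisfying Conditions A and B1 with these constants, and with $f^*\in\mathcal F$, such that*

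$$\mathbb E[R(\hat f)-R^*]\ge c_2\,\theta^T\,(\log 2K)^{-1/\rho}.$$

*Here $c_2>0$ depends only on $m,\theta,\kappa$ and $\rho$.*

The examples depend on $n$, but the lower bounds do not. So for every reduction with bounded $T$ and $K$, the worst-case excess risk stays away from zero as $n\to\infty$.

Fix $\kappa$ and $\rho$. We say that a sequence of reductions *attains the all-at-once rate* if, for every $\sigma$ and $A$, its expected excess risk is $O(n^{-\alpha})$ uniformly over the pairs $(P,\mathcal F_o)$ that satisfy Conditions A and B1 and have $f^*\in\mathcal F$.

**Corollary 4.** *Iterated one-versus-one with $T=\lceil\alpha\log n/\log(1/\theta_m)\rceil$ attains the all-at-once rate. If a sequence of $(T_n,K_n)$-reductions with $\log 2K_n=n^{o(1)}$ attains it, then*

$$\liminf_{n\to\infty}\frac{T_n}{\log n}\ge\frac{\alpha}{\log(1/\theta_m)} .$$

**Proof.** The first claim follows from Theorem 2. For the second, Theorem 3(ii) gives $T_n\log(1/\theta)\ge(\alpha-o(1))\log n$ for every $\theta<\theta_m$. Let $\theta\uparrow\theta_m$. ■

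**Remark.** A reduction that poses $B$ problems in total can be run as a $(B,1)$-reduction. By Corollary 4 and the one-versus-rest part of Theorem 2, the total number of binary problems needed lies, for large $n$, between $(m-2)\alpha\log n$ and $m\alpha\log n$. Parallelism thus helps very little. One problem per round gives the factor $(m-1)/m$, and polynomially many give at best $(m-2)/(m-1)$. We do not determine the exact factor for $K=1$.

**Remark.** Tarigan and van de Geer (2008) assume that $\mathcal F$ is uniformly bounded, and their condition on the $p_j$ has $\min\{\tau,1-\max_jp_j\}$ in place of $\tau$. Theorem 2 needs neither restriction. (For two categories, the variance bound of Steinwart and Scovel, 2007, Lemma 6.1, already avoids the second.) The examples in Theorem 3(ii) satisfy both restrictions, so the all-at-once estimator has excess risk $O(n^{-\alpha})$ uniformly over them. We do not claim Theorem 3(ii) under Condition B2. The lower bound concerns access to $\mathcal F_o$ through optimization, and it does not apply to methods that exploit the structure of a particular class.

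## 3. Proof of Theorem 2

Write $\mathcal E(f):=R(f)-R^*$ and fix $f\in\mathcal F$. Constants $C$ depend only on $m,\kappa,\sigma,A,\rho$ and may change from line to line.

Consider one round, with block size $N$, and condition on the earlier rounds. The current function $v$ is then fixed. Let $v'$ be its update. We claim that for all $0<\eta\le1$,

$$\mathbb E\,\mathcal E(v')\le(1+\eta)\big\{\theta\,\mathcal E(v)+(1-\theta)\,\mathcal E(f)\big\}+\frac{C}{\eta}(N+1)^{-\alpha}. \tag{2}$$

Since $\mathcal E(v')\le1$, it suffices to prove this for $N$ larger than a constant.

Put $\mathcal E_N(w):=P_N(l_w-l_{f^*})$. For one-versus-one, we bound each minimum over $(j,h)$ by the average over the candidates $(j,f_j)$, $j\ne i$. Lemma 5 below and the identity $\sum_iv_i1\{y\ne i\}=l_v$ give

$$P_Nl_{v'}\le\sum_iP_N\big(v_i\,l^{ij_i}_{h_i}\big)\le\frac1{m-1}\sum_i\sum_{j\ne i}P_N\big(v_i\,l^{ij}_{f_j}\big)\le\frac{(m-2)P_Nl_v+P_Nl_f}{m-1}.$$

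For one-versus-rest, the same lemma bounds the average of $P_Nl_{v'}$ over $J$ by

$$\frac1m\sum_i\sum_{j=1}^mP_N\big(v_i\,l^{ij}_{f_j}\big)\le\frac{(m-1)P_Nl_v+P_Nl_f}{m}.$$

In both cases we obtain the basic inequality

$$\mathbb E\,\mathcal E_N(v')\le\theta\,\mathcal E(v)+(1-\theta)\,\mathcal E(f). \tag{3}$$

Next we compare $\mathcal E$ with $\mathcal E_N$ on the class $\mathcal V$ of all updates $v[\mathbf j,\mathbf h]$. We have

$$l_{v[\mathbf j,\mathbf h]}(x,y)=l_v(x,y)+\sum_iv_i(x)\,\bar h_i(x)\big(1\{y=i\}-1\{y=j_i\}\big).$$

For fixed $\mathbf j$ and $(x,y)$, this is monotone and 1-Lipschitz in each $h_i(x)$. Hence brackets or balls of size $\varepsilon/m$ for $\mathcal F_o$ yield brackets or balls of size $\varepsilon$ for these losses. The logarithm of their number is at most $m\log m+mA(m/\varepsilon)^{2\rho}$. The class

$$\mathcal H:=\{(l_w-l_{f^*})/2:\ w\in\mathcal V\}\cup\{0\}$$

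is bounded by $1/2$, so its entropies vanish for $\varepsilon\ge1$. It therefore satisfies the assumptions of Lemma 7, with a constant $A_o$ that does not depend on $v$. Let $Z$ be the supremum in that lemma. Then $\mathbb EZ^2\le C$.

Put $\beta:=(1-\rho)/(2\kappa)$, so that $0<\beta<1/2$. By Lemma 6, for all $w\in\mathcal V$,

$$\mathcal E(w)-(1+\eta)\,\mathcal E_N(w)\le-\eta\,\mathcal E(w)+CZ\big\{N^{-1/2}\mathcal E(w)^\beta+N^{-1/(1+\rho)}\big\}.$$

Young's inequality gives $at^\beta\le\eta t+a^{1/(1-\beta)}\eta^{-\beta/(1-\beta)}$ for $a,t\ge0$. Moreover, $1/(2-2\beta)=\alpha\le1/(1+\rho)$. The right side above is thus at most $C(1+Z^2)\eta^{-1}N^{-\alpha}$. Taking $w=v'$, taking expectations and using (3), we obtain (2).

Finally, apply (2) in round $T-k+1$ with $\eta_k=\delta/(4k^2)$. In that round $N+1\ge n/(2k^2)$. Also $\prod_k(1+\eta_k)\le e^{\delta/2}\le1+\delta$ and $\mathcal E(e_1)\le1$. Iterating gives

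$$\mathbb E\,\mathcal E(\hat f)\le(1+\delta)\Big\{\theta^T+(1-\theta^T)\,\mathcal E(f)+\frac{C}{\delta}\,n^{-\alpha}\sum_{k\ge1}\theta^{k-1}k^{2+2\alpha}\Big\}.$$

The series converges, and $f\in\mathcal F$ was arbitrary. ■

The second inequality of the next lemma explains why the multi-hinge risk is the benchmark for the binary hinge problems.

**Lemma 5.** *For simplex-valued $v$ we have $l_{v[\mathbf j,\mathbf h]}\le\sum_iv_i\,l^{ij_i}_{h_i}$. If $\sum_jf_j=1$, then for every $i$,*

$$\sum_{j\ne i}l^{ij}_{f_j}(x,y)\le(m-2)\,1\{y\ne i\}+l_f(x,y).$$

**Proof.** On simplex-valued functions the loss $l_w=1-w_y$ is affine. For $j\ne i$, the loss of $(1-\bar h)e_i+\bar he_j$ is $\bar h\le h_+$ if $y=i$, it is $1-\bar h\le(1-h)_+$ if $y=j$, and it is 1 otherwise. For $j=i$ it equals $l_h^{ii}$. This proves the first claim.

If $y=i$, the sum in the second claim equals $l_f$. If $y\ne i$, the term with $j=y$ is $(1-f_y)_+=(\sum_{j\ne y}f_j)_+\le l_f$, and the other $m-2$ terms equal 1. ■

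**Lemma 6.** *Under Condition A, every simplex-valued $v$ satisfies $P(l_v-l_{f^*})^2\le2\,(\sigma\,\mathcal E(v))^{1/\kappa}$.*

**Lemma 7** (van de Geer, 2000, Lemma 5.14; Tarigan and van de Geer, 2008, Lemmas 6 and 7). *Let $\mathcal H$ be a class of functions with $0\in\mathcal H$ and $\sup_{h\in\mathcal H}\|h\|_\infty<1$, and let $0<\rho<1$. Suppose that $H_B(\varepsilon,\mathcal H,L_2(P))\le A_o\varepsilon^{-2\rho}$ for all $\varepsilon>0$, or that almost surely $H(\varepsilon,\mathcal H,L_2(P_N))\le A_o\varepsilon^{-2\rho}$ for all $\varepsilon>0$ and all $N$. Put*

$$Z:=\sup_{h\in\mathcal H}\frac{\sqrt N\,|(P_N-P)h|}{\big(\|h\|_{L_2(P)}\vee N^{-1/(2+2\rho)}\big)^{1-\rho}}.$$

*Then $\mathbb P(Z\ge t)\le c\exp(-t/c^2)$ for all $t>c$ and $N>n_o$, where $c$ and $n_o$ depend only on $A_o$ and $\rho$.*

## 4. Proof of Theorem 3

We hide the Bayes regions among random sets of levels $0,\dots,T-1$. Sets of higher level reveal more of the feature space. We arrange that in round $t+1$ the sets of level $t$ beat all sets of higher level, whatever criterion is posed.

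Put $\vartheta:=(\theta+\theta_m)/2$, and take $\mathcal S,\pi,g,\phi_j,\phi_j^\circ$ from Lemma 8 below. Write $\pi(y\mid s)$ and $\pi(s\mid y)$ for the conditional distributions, and let $\pi_0:=\min_{s,y}\pi(s,y)$. Choose $\gamma\in(0,1/2]$ such that all $\phi_j(s)$ and $\phi_j^\circ$ lie in $[\gamma,1-\gamma]$. Choose $\tau_0\in(0,1/3]$ such that, for every $s$, the largest value of $\pi(\cdot\mid s)$ is at most $1-\tau_0$ and exceeds the others by at least $\tau_0$. All of these depend only on $m$ and $\theta$.

*The distribution.* Let $0<\mu\le1$ and a large integer $L$ be given. Fix $L+1$ distinct points of $\mathbb R^d$ and call them $0,1,\dots,L$. All other points are treated like the point 0. Let $Q$ give mass $1-\mu$ to 0 and mass $\mu/L$ to each of $1,\dots,L$.

Independently for each $x\in\{1,\dots,L\}$, draw a type and a label $(S_x,W_x)$ from $\pi$, and an independent depth $D_x\in\{0,1,\dots\}$ with $\mathbb P(D_x\ge t)=\vartheta^t$. Define $P$ by

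$$p_y(x):=\pi(y\mid S_x)\quad(1\le x\le L),\qquad p(0):=(2/3,1/3,0,\dots,0).$$

Then $g^*(x)=g(S_x)$, $g^*(0)=1$ and $\tau\ge\tau_0$.

*The class.* For a vector $\psi$ with entries in $[0,1]$, let $\nu_\psi$ be the law of a random set that contains each $x$ independently with probability $\psi_x$. For a category $j$, a level $0\le t<T$ and $1\le x\le L$, put

$$\psi^{j,t}_x:=\begin{cases}1\{g(S_x)=j\},&D_x<t,\\ \phi_j(S_x),&D_x=t,\\ \phi_j^\circ,&D_x>t.\end{cases}$$

Put $\psi_x^{j,T}:=1\{g(S_x)=j\}$, and at all levels put $\psi_0^{j,t}:=1\{j=1\}$.

Let $u>0$ be such that $u^2$ is the smallest multiple of $\log2$ with

$$4mKT^2e^{-\gamma^2u^2}\le1/4, \tag{4}$$

and define the integers $M_t:=\exp\{16u^2(T-t)^2\}$. Given all the triples $(S_x,W_x,D_x)$, draw independently $M_t$ sets from $\nu_{\psi^{j,t}}$, for every $j$ and every $0\le t\le T$. We call them the $(j,t)$-sets. Let $\mathcal F_o$ consist of the indicators of all these sets. The only $(j,T)$-set is $\{g^*=j\}$, so $f^*\in\mathcal F$. For a suitable $C_1\ge2$,

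$$\log|\mathcal F_o|\le\log(m(T+1))+16u^2T^2\le C_1T^2\log(2KT)=:H_0. \tag{5}$$

*The sample.* Draw $X_1,\dots,X_n$ from $Q$, independently of everything above. At the first visit to a point $x\ne0$, use the label $W_x$. For all other observations, draw a fresh label from $p(X_k)$. The sets were generated without using the $W_x$. Hence, given $(P,\mathcal F_o)$, this is an independent sample from $P$. The probability that some $x\ne0$ is visited twice is at most $n^2/L$.

*A truncated run.* By Lemma 1 we may assume that the output of the reduction is simplex-valued. Consider a second run of the reduction, with the same internal randomness and two changes. Every visit to a point $x\ne0$ gets the label $W_x$, and the problems of round $t+1$ are answered using only the sets of level at most $t$. Call its output $\tilde f$.

Let $\mathcal A_t$ be the $\sigma$-field generated by:

- the internal randomness, $X_1,\dots,X_n$, the labels observed at 0, and all $W_x$;
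- all $\min\{D_x,t\}$, and the types $S_x$ of the points with $D_x<t$;
- all sets of level less than $t$.

By induction, the problems in round $t+1$ of the truncated run are $\mathcal A_t$-measurable, and $\tilde f$ is $\mathcal A_T$-measurable.

Let $U_t:=\{x\ne0:D_x\ge t\}$. The vectors $\psi^{j,r}$ with $r<t$ are determined by the second item, so the sets in the third carry no further information on types and depths. Given $\mathcal A_t$, the variables $S_x$ and $D_x-t$, for $x\in U_t$, are therefore all independent. The type $S_x$ has law $\pi(\cdot\mid W_x)$, and $D_x-t$ has the original geometric law.

*The two runs agree.* Fix $0\le t<r\le T$, a category $j$ and one problem in round $t+1$ of the truncated run. Condition on $\mathcal A_t$. Outside $U_t$, all $(j,t)$-sets and $(j,r)$-sets coincide with one $\mathcal A_t$-measurable set. The problem thus ranks them by a fixed total order on the subsets of $U_t$.

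For $x\in U_t$, put $\xi_x:=\psi_x^{j,t}$ and $\zeta_x:=\psi_x^{j,r}$. These pairs are conditionally independent over $x$, and $\xi_x\in[\gamma,1-\gamma]$. By (7), the conditional mean of $\xi_x$ is

$$q_x:=\sum_{s:\,g(s)=j}\pi(s\mid W_x).$$

If $r<T$, the conditional law of $\zeta_x$ is a mixture of the law of $\xi_x$, with weight $\vartheta^{r-t}$, and the Bernoulli law with mean $q_x$. If $r=T$, it is that Bernoulli law. Among laws on $[0,1]$ with a given mean, the Bernoulli law minimizes the integral of every concave function. So, conditionally, $\mathbb EF(\zeta_x)\le\mathbb EF(\xi_x)$ for all concave $F$.

We may now apply Lemma 9 with $a=4u(T-t-1)$. With probability at least $1-4e^{-\gamma^2u^2}$, no $(j,r)$-set strictly precedes all $(j,t)$-sets. There are at most $mKT^2$ choices of $t,r,j$ and the problem. By (4), with probability at least $3/4$, every answer in the truncated run is also the correct answer over all of $\mathcal F_o$. If in addition no point $x\ne0$ is visited twice, the two runs coincide, by induction on the rounds. Thus

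$$\mathbb P(\hat f\ne\tilde f)\le1/4+n^2/L .$$

*The risk.* By Lemma 1,

$$R(\tilde f)-R^*\ge\mu\tau_0\Sigma,\qquad\text{where }\ \Sigma:=\frac1L\sum_{x\in U_T}\big(1-\tilde f_{g(S_x)}(x)\big).$$

Given $\mathcal A_T$, the summands are independent and lie in $[0,1]$. Each has conditional mean at least $\pi_0$, because no value of $g(S_x)$ has conditional probability above $1-\pi_0$. Moreover, $|U_T|$ is binomial with parameters $L$ and $\vartheta^T$. Two applications of Chebyshev's inequality give

$$\mathbb P\big(\Sigma<\pi_0\vartheta^T/2\big)\le\frac{32}{L\pi_0^2\vartheta^{2T}} .$$

Choose $L$ so large that this bound and $n^2/L$ are both at most $1/8$. Then with probability at least $1/2$ we have both $\hat f=\tilde f$ and $\Sigma\ge\pi_0\vartheta^T/2$. The excess risk is non-negative, so

$$\mathbb E[R(\hat f)-R^*]\ge\mu\,\tau_0\pi_0\,\vartheta^T/4. \tag{6}$$

This expectation includes the draw of $(P,\mathcal F_o)$. Hence (6) holds for at least one realization of that pair. Taking $\mu=1$ proves (i).

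*The conditions.* For (ii), take $\mu=\mu_0H_0^{-1/\rho}$, where $\mu_0=\tau_0^{1/(\kappa-1)}$ if $\kappa>1$ and $\mu_0=1$ if $\kappa=1$. The probability $Q(\tau\le z)$ vanishes for $z<\tau_0$ and is at most $\mu$ for $z<1/3$. This gives Condition A, and the same argument applies to $\min\{\tau,1-\max_jp_j\}$.

For $\varepsilon\ge1$, one bracket covers $\mathcal F_o$. For $\sqrt\mu\le\varepsilon<1$, two brackets suffice, one for each value at the point 0. For $\varepsilon<\sqrt\mu$, inequality (5) gives $\log|\mathcal F_o|\le H_0\le\mu^{-\rho}\le\varepsilon^{-2\rho}$. Hence Condition B1 holds.

Finally, $H_0\le C_1T^3\log 2K$ and $\inf_{T\ge1}T^{-3/\rho}(\vartheta/\theta)^T>0$. So (6) implies (ii). ■

The next lemma is where $\theta_m$ enters. It shows that knowing the types on a fraction $1-\vartheta$ of the points is enough to imitate the joint distribution of a Bayes region and the labels.

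**Lemma 8.** *Let $m\ge3$ and $0<\vartheta<\theta_m$. There are a finite set $\mathcal S$, a strictly positive probability distribution $\pi$ on $\mathcal S\times\{1,\dots,m\}$, and numbers $\phi_j(s),\phi_j^\circ\in(0,1)$, with the following properties. Each $\pi(s,\cdot)$ has a unique maximizer $g(s)$, every category is a value of $g$, and for all $j$ and $y$,*

$$\sum_{s\in\mathcal S}\pi(s,y)\big\{(1-\vartheta)\phi_j(s)+\vartheta\phi_j^\circ\big\}=\sum_{s:\,g(s)=j}\pi(s,y). \tag{7}$$

**Proof.** We construct vectors $V_s\in\mathbb R^m$ which, after a common normalization, become the $\pi(s,\cdot)$. At first we allow zero entries and ties. Write $\mathbf 1:=e_1+\dots+e_m$ and $z:=\mathbf 1-e_m$.

- For each $j<m$, take two types with $g(s)=j$. Their vectors are $z$ and $k_j:=\mathbf 1+3(e_j+e_m)$.
- For each $B\subset\{1,\dots,m-1\}$, take one type with $g(s)=m$. Its vector is $\frac{4m}{1-\vartheta}\big(e_m+\sum_{i\in B}e_i\big)$.

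In every case the coordinate $g(s)$ of $V_s$ is maximal. Define

$$b_j:=\sum_{s:\,g(s)=j}V_s,\qquad b:=\sum_{j<m}b_j,\qquad\mathcal Z:=\Big\{(1-\vartheta)\sum_s\phi(s)V_s:\ \phi\in[0,1]^{\mathcal S}\Big\}.$$

We claim that $b_1,\dots,b_{m-1}$ and $b$ are interior points of $\mathcal Z$. Consider the open set

$$\Gamma:=\{w\in\mathbb R^m:\ 0<w_i<w_m<4m\ \text{ for all }i<m\}.$$

For $w\in\Gamma$, the vector $w/w_m$ is a convex combination of the vectors $e_m+\sum_{i\in B}e_i$. So the types with $g(s)=m$ alone generate every point of $\Gamma$. Using also the $m-1$ copies of $z$, we get

$$\lambda z+\Gamma\subset\mathcal Z\qquad\text{for }\ 0\le\lambda\le(1-\vartheta)(m-1).$$

The assumption $\vartheta<\theta_m$ says exactly that $(1-\vartheta)(m-1)>1$. For $j<m$ and small $\varepsilon>0$, we have $b_j=(1+\varepsilon)z+(k_j-\varepsilon z)$ with $k_j-\varepsilon z\in\Gamma$. So $b_j$ is interior. The first $m-1$ coordinates of $b$ equal $2m+1$, and the last equals $4m-4$. Since $m\ge3$, we have $b\in\Gamma$. This proves the claim.

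Now replace each $V_s$ by $V_s+\varepsilon'(\mathbf 1+e_{g(s)})$ with $\varepsilon'>0$, and redefine $b_j$, $b$ and $\mathcal Z$ accordingly. The entries become positive and the maximizers unique. A point $a$ is interior to $\mathcal Z$ if and only if

$$\min_{\|w\|=1}\Big\{(1-\vartheta)\sum_s\langle w,V_s\rangle_+-\langle w,a\rangle\Big\}>0 .$$

This minimum is continuous in $a$ and the $V_s$. The claim therefore persists for small $\varepsilon'$.

Let $V:=\sum_sV_s$, and let $a$ be any interior point of $\mathcal Z$. For small $\phi^\circ\in(0,1)$, the point $a-\vartheta\phi^\circ V$ is still interior. The interior of $\mathcal Z$ is the image of the open cube. So there is a $\phi\in(0,1)^{\mathcal S}$ with

$$\sum_sV_s\{(1-\vartheta)\phi(s)+\vartheta\phi^\circ\}=a .$$

Taking $a=b_j$ gives (7) for $j<m$. For $j=m$, take $a=b$ and use $1-\phi$ and $1-\phi^\circ$, which represent $V-b=b_m$. ■

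The following lemma lets us handle arbitrary criteria. Its requirement is additive in $\sqrt{\log M}$. This keeps $\log|\mathcal F_o|$ polynomial in $T$, which is needed to retain the sharp factor under Condition B1.

**Lemma 9.** *Let $U$ be finite and $0<\gamma\le1/2$. Let $(\xi_x,\zeta_x)$, $x\in U$, be independent, finitely valued pairs in $[\gamma,1-\gamma]\times[0,1]$, with $\mathbb EF(\zeta_x)\le\mathbb EF(\xi_x)$ for all concave $F$ on $[0,1]$. Given $(\xi,\zeta)$, draw independently $M$ sets from $\nu_\xi$ and $M'$ sets from $\nu_\zeta$. Suppose that, for some $a\ge0$ and $u>0$,*

$$\log M'\le a^2,\qquad\log M\ge(a+4u)^2.$$

*Then, for every fixed total order on the subsets of $U$, the probability that a set of the second sample strictly precedes all sets of the first is at most $4e^{-\gamma^2u^2}$.*

**Proof.** For a non-empty family $\mathcal B$ of subsets of $U$, put $I(\mathcal B):=-\log\nu_\xi(\mathcal B)$. Let $\mathcal B$ be the shortest non-empty initial segment of the order with $\mathbb EI(\mathcal B)\le(a+2u)^2$. It exists, since $I$ vanishes on the family of all subsets. Let $\mathcal B^-$ be $\mathcal B$ without its last element. The event in the lemma cannot occur if the first sample meets $\mathcal B$ and the second avoids $\mathcal B^-$.

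By Lemma 10, outside an event of probability at most $e^{-\gamma^2u^2}$ we have $I(\mathcal B)\le(a+3u)^2$. In that case $M\nu_\xi(\mathcal B)\ge e^{u^2}\ge u^2$. So the first sample misses $\mathcal B$ with probability at most $e^{-\gamma^2u^2}+e^{-u^2}$.

If $\mathcal B^-$ is empty, we are done. Otherwise $\mathbb EI(\mathcal B^-)>(a+2u)^2$. By Lemma 10, outside an event of probability at most $e^{-\gamma^2u^2}$ we have $I(\mathcal B^-)\ge(a+u)^2$, and hence $M'\nu_\xi(\mathcal B^-)\le e^{-u^2}$.

The function $\psi\mapsto\min\{1,M'\nu_\psi(\mathcal B^-)\}$ is concave in each coordinate, because $\nu_\psi(\mathcal B^-)$ is affine in each coordinate. We replace the law of $\zeta_x$ by that of $\xi_x$, one coordinate at a time. The probability that the second sample meets $\mathcal B^-$ is then at most

$$\mathbb E\min\{1,M'\nu_\zeta(\mathcal B^-)\}\le\mathbb E\min\{1,M'\nu_\xi(\mathcal B^-)\}\le e^{-\gamma^2u^2}+e^{-u^2}.$$

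Adding the two bounds completes the proof. ■

**Lemma 10.** *Let $\xi$ be as in Lemma 9, let $\mathcal B$ be a fixed non-empty family of subsets of $U$, and put $I:=-\log\nu_\xi(\mathcal B)$. For $u>0$, each of the events $\{\sqrt I>\sqrt{\mathbb EI}+u\}$ and $\{\sqrt I<\sqrt{\mathbb EI}-u\}$ has probability at most $e^{-\gamma^2u^2}$.*

**Proof.** We may assume $\mathbb EI>0$. Fix $\xi$, and let $r_x$ be the probability that a set drawn from $\nu_\xi(\cdot\mid\mathcal B)$ contains $x$. The relative entropy of $\nu_\xi(\cdot\mid\mathcal B)$ with respect to $\nu_\xi$ equals $I$. Since $\nu_\xi$ is a product measure, it is at least the sum of the relative entropies of the marginals. Pinsker's inequality then gives

$$2\sum_{x\in U}(r_x-\xi_x)^2\le I. \tag{8}$$

This step is the entropy proof of Chang's inequality (Impagliazzo, Moore, and Russell, 2014).

Changing the single coordinate $\xi_x$ to $\xi_x'$ multiplies $\nu_\xi(\mathcal B)$ by

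$$r_x\frac{\xi_x'}{\xi_x}+(1-r_x)\frac{1-\xi_x'}{1-\xi_x}=1+\frac{(\xi_x'-\xi_x)(r_x-\xi_x)}{\xi_x(1-\xi_x)}\le1+\frac{|r_x-\xi_x|}{\gamma},$$

where we used $|\xi_x'-\xi_x|\le\max\{\xi_x,1-\xi_x\}$. So this change decreases $\gamma I$ by at most $|r_x-\xi_x|\le1$. By (8), the self-bounding inequality in the Appendix applies to $\gamma I$ with $a=1/(2\gamma)$. It yields

$$\mathbb P(I-\mathbb EI>t)\le\exp\Big(-\frac{\gamma^2t^2}{\mathbb EI+t/2}\Big),\qquad\mathbb P(\mathbb EI-I>t)\le\exp\Big(-\frac{\gamma^2t^2}{\mathbb EI}\Big).$$

Write $b:=\sqrt{\mathbb EI}$. In the first bound take $t=2bu+u^2$, for which $t\ge u(b+u)$ and $b^2+t/2\le(b+u)^2$. The second event of the lemma is empty unless $u<b$. In that case take $t=2bu-u^2\ge bu$ in the second bound. ■

## Appendix A.

**Proof of Lemma 1.** Since $\sum_i(f_i)_+\ge1$, we have $v_j\le(f_j)_+$, and so $l_v\le l_f$. For simplex-valued $v$, the conditional risk at $x$ is $1-\sum_jv_j(x)p_j(x)$, which gives the formula for $R(v)-R^*$. The terms of that formula are non-negative, and the largest component of $v$ is at least $1/m$. This gives the last claim. ■

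**Proof of Lemma 6.** Put $w:=1-v_{g^*}$ and $\omega:=\int w\,dQ$. Then $|l_v-l_{f^*}|\le w\le1$, so $P(l_v-l_{f^*})^2\le\omega$. By Lemma 1, $\mathcal E(v)\ge\int\tau w\,dQ$. If $\kappa=1$, this is at least $\omega/\sigma$. If $\kappa>1$ and $\omega>0$, take $z=(\omega/2)^{\kappa-1}/\sigma$ to get

$$\mathcal E(v)\ge z\big(\omega-Q(\tau\le z)\big)\ge(\omega/2)^\kappa/\sigma .$$

In both cases $\omega\le2(\sigma\mathcal E(v))^{1/\kappa}$. ■

**Self-bounding inequality** (Maurer, 2006; see also Maurer and Pontil, 2009, Theorem 7). *Let $G$ be a function of finitely many independent random variables. Let $G_x$ be its infimum over the $x$-th variable, with the others held fixed. Suppose that $G-G_x\le1$ for all $x$, and that $\sum_x(G-G_x)^2\le aG$ for some $a\ge1$. Then for all $t>0$,*

$$\mathbb P(G-\mathbb EG>t)\le\exp\Big(-\frac{t^2}{2a\,\mathbb EG+at}\Big),\qquad\mathbb P(\mathbb EG-G>t)\le\exp\Big(-\frac{t^2}{2a\,\mathbb EG}\Big).$$

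## References

Erin L. Allwein, Robert E. Schapire, and Yoram Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

Alina Beygelzimer, John Langford, and Pradeep Ravikumar. Error-correcting tournaments. In *Algorithmic Learning Theory*, 2009. arXiv:0902.3176.

Yuri Boykov, Olga Veksler, and Ramin Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11):1222–1239, 2001.

Amit Daniely, Sivan Sabato, and Shai Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *Advances in Neural Information Processing Systems 25*, 2012.

Ira Globus-Harris, Michael Kearns, and Aaron Roth. An algorithmic framework for bias bounties. In *ACM Conference on Fairness, Accountability, and Transparency*, 2022.

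Russell Impagliazzo, Cristopher Moore, and Alexander Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1):173–176, 2014.

Amin Karbasi and Kasper Green Larsen. The impossibility of parallelizing boosting. In *Algorithmic Learning Theory*, 2024.

Yoonkyung Lee, Yi Lin, and Grace Wahba. Multicategory support vector machines: Theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, 99(465):67–81, 2004.

Andreas Maurer. Concentration inequalities for functions of independent variables. *Random Structures and Algorithms*, 29(2):121–138, 2006.

Andreas Maurer and Massimiliano Pontil. Empirical Bernstein bounds and sample variance penalization. In *Conference on Learning Theory*, 2009.

Arkadi Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

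Ingo Steinwart and Clint Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35(2):575–607, 2007.

Hanqi Sun, Evgenii Chzhen, Luca Ganassali, and Gilles Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.

Bernadetta Tarigan and Sara A. van de Geer. A moment bound for multi-hinge classifiers. *Journal of Machine Learning Research*, 9:2171–2185, 2008.

Christopher Tosh and Daniel Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *International Conference on Machine Learning*, 2022.

Alexandre B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32:135–166, 2004.

Sara A. van de Geer. *Empirical Processes in M-estimation*. Cambridge University Press, 2000.
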